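# A (2 − Θ(1/T))-Competitive Algorithm for Online Unimodal Optimization With Switching Costs on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Bansal, Gupta, Krishnaswamy, Pruhs, Schewior and Stein gave a 2-competitive algorithm for online convex optimization with switching costs on the real line. We show that their theorem needs neither convexity nor the line, and that its ratio can be lowered for every number of rounds.

On every locally finite metric tree there is a randomized algorithm whose expected cost on any $T$ nonnegative, lower semicontinuous, unimodal functions is at most $2-\frac1{5T}$ times the optimum. The adversary is oblivious, and the algorithm is not told $T$. For continuous convex functions the algorithm can be made deterministic. No algorithm beats $2-\frac{200}{T}$, even for convex functions on the line with $T$ known. Moreover, for every $T$, the optimal ratio on every such tree equals that of a problem with two states.

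These algorithms come from a fixed-point argument, and we do not bound their running time. Ratio 2, up to an arbitrarily small additive constant, is attained by solving one convex quadratic program per round.

**Keywords and phrases** Online algorithms, switching costs, unimodal functions, tree metrics

## 1 Introduction

We study the following online problem on a tree $X$ with path metric $d$. The algorithm starts at a given point $x_0$. In round $t$ it sees a function $f_t:X\to[0,\infty)$ and then chooses a point $x_t$. It pays the *move cost* $d(x_{t-1},x_t)$ and the *hit cost* $f_t(x_t)$. Its total cost is compared with the least cost OPT of an offline sequence that also starts at $x_0$. Competitive ratios have no additive constant, and randomized algorithms face an oblivious adversary.

A *tree* is a connected acyclic graph with at least one edge, whose edges are real segments of positive length. All points of all edges belong to $X$. Trees are always *locally finite*, meaning that every bounded set meets finitely many edges. The real line is an example.

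A function $f:X\to[0,\infty)$ is *unimodal* if each sublevel set $\{f\le\lambda\}$ is closed and connected. Such a function is lower semicontinuous, and it is nondecreasing along every path that starts at a minimizer. We call $f$ *convex* if it is continuous and convex along every path. Convex functions are unimodal.

### 1.1 Motivation and Related Results

The convex problem on the line was introduced by Lin et al. [10] as a model for choosing the number of active servers in a data center. Convexity is a restrictive assumption there. Operating costs may have steps or plateaus. Also, if servers are activated in a fixed order but have different switching costs, the line must be reparametrized. This can destroy convexity, while it preserves unimodality.

Lin et al. obtained ratio 3. Bansal et al. [4] obtained ratio 2, as well as ratio 3 without memory. They conjectured that the optimal ratio is below 2, and that it is already forced by multiples of $|x|$ and $|x-1|$. Antoniadis and Schewior [2], and independently Albers and Quedenfeld [1], refuted the first part by proving a lower bound of 2 when the number of rounds is unbounded. Albers and Quedenfeld also gave a randomized 2-competitive algorithm for convex costs on the integers.

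In higher dimension $n$, ratio $O(n)$ for convex costs is due to Argue et al. [3] and Sellke [12], and Christianson [8] proved a matching lower bound. Sellke's ratio $n+1$ is again 2 on the line.

For unimodal costs, the best earlier bound we know is 3. It is implicit in [4], because the analysis of the memoryless algorithm applies to continuous unimodal functions that have a minimizer. Randomization is needed to beat 3. Indeed, functions that vanish at one point and are constant elsewhere simulate a two-state metrical task system, whose deterministic ratio is 3 [5]. Unimodality cannot be relaxed to allow sublevel sets with two components, since chasing unions of two intervals has unbounded randomized ratio [7, Lemma 2.3].

The closest work on trees concerns page migration, where the hit costs are distance functions. Chrobak et al. [9] obtained the optimal randomized ratio $2+\frac1{2D}$ for page size $D$. We take from this work, and from the factoring method of Lund et al. [11], the idea of running a two-state algorithm on every edge.

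### 1.2 Our Results

In the *two-state problem*, the position is a number $q_t\in[0,1]$, the probability of being in state 1, and $q_0=0$. A request is a real number $s_t$. A positive request charges state 0 and a negative one charges state 1. Round $t$ costs

$$|q_t-q_{t-1}|+h(s_t,q_t),\qquad h(s,q)=s^+(1-q)+s^-q,$$

where $s^\pm=\max\{\pm s,0\}$. Let $\operatorname{opt}(s_1,\dots,s_t)$ be the least cost of a sequence of positions in $\{0,1\}$. Let $c_T$ be the infimum of the ratios achievable against opt on sequences of at most $T$ requests.

► **Theorem 1.1.** *Let $X$ be any tree and let $x_0\in X$.*

*(a) There is a randomized online algorithm that, for every $T\ge1$ and every sequence of $T$ unimodal functions, has expected cost at most*

$$\Big(2-\frac1{5T}\Big)\mathrm{OPT}.$$

*For convex functions, a deterministic algorithm has the same guarantee.*

*(b) The optimal ratio on sequences of at most $T$ functions is exactly $c_T$ in each of three settings: randomized algorithms with unimodal functions, randomized algorithms with convex functions, and deterministic algorithms with convex functions. Moreover,*

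$$2-\frac{200}{T}\le c_T\le 2-\frac1{5T}.$$

For unimodal costs, the theorem lowers the ratio from 3 to the optimal value 2, and it does so on all trees. For convex costs on the line, the gain over [4] is the term of order $1/T$, which is the largest possible order. Part (b) also proves the second part of the conjecture of [4] for every horizon separately.

**From Two States to Trees.** Our main step, in Section 3, transfers two-state ratios to trees without loss. The natural attempt is to give each edge the slope of $f_t$ as its request. Without convexity, the answers on different edges may fail to describe a probability distribution. We instead use the slopes of a minorant $g\le f_t$, chosen so that the answers describe a distribution supported where $g=f_t$. Replacing $f_t$ by $g$ then leaves the online cost unchanged and cannot increase the offline cost.

**Two-State Algorithm.** Section 4 gives a two-state algorithm with ratio $2-\frac1{5T}$ for all $T$ simultaneously. It lags slightly behind the standard 2-competitive algorithm, and Hardy's inequality bounds the cost of lagging. That section also gives the quadratic programming algorithm for trees.

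**Lower Bounds.** Section 5 embeds the two-state problem in every tree and proves $c_T\ge2-200/T$.

## 2 Reductions and Safe Histories

**Converting a Fractional Algorithm.** A *fractional algorithm* chooses probability distributions $p_t$ on $X$ with finite first moment, starting from the point mass at $x_0$. In round $t$ it pays

$$W(p_{t-1},p_t)+\int f_t\,dp_t,$$

where $W$ is the earthmover distance.

► **Lemma 2.1.** *A fractional algorithm yields a randomized algorithm with the same expected cost. For convex functions, it yields a deterministic algorithm with no larger cost.*

**Proof.** For the first claim, take an optimal coupling of $p_{t-1}$ and $p_t$, and sample $x_t$ from its conditional distribution given $x_{t-1}$.

For the second, a tree is a complete space of nonpositive curvature. In such a space every distribution $p$ with finite first moment has a barycenter $b(p)$. It satisfies $d(b(p),b(p'))\le W(p,p')$, and $f(b(p))\le\int f\,dp$ for all lower semicontinuous convex $f$ [13, Theorems 6.2 and 6.3]. The barycenter of a point mass is that point. Play $x_t=b(p_t)$. On the line, this is the derandomization of [4]. ◀

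**Safe Histories.** Fix a horizon $N\in\mathbb N\cup\{\infty\}$ and target ratios $\rho_t\ge1$ for the positive integers $t\le N$. A two-state *history* $(s_1,q_1,\dots,s_t,q_t)$ is *good* if, for every $i\le t$, its first $i$ rounds cost at most $\rho_i\operatorname{opt}(s_1,\dots,s_i)$.

A *continuation* maps each nonempty finite sequence of further requests to a position in $[0,1]$. A good history is *safe* if some continuation keeps it good under all further requests, up to total length $N$. Thus a two-state algorithm meeting the targets exists exactly when the empty history is safe.

► **Lemma 2.2.** *Let $H$ be a safe history of length less than $N$ with current position $q$. Let $S(s)$ be the set of $q'\in[0,1]$ for which $(H,s,q')$ is safe.*

1. *Each $S(s)$ is a nonempty interval.*
2. *The graph $\{(s,q'):q'\in S(s)\}$ is closed.*
3. *If $s\ge0$, then $S(s)$ contains a point at least $q$. If $s\le0$, it contains a point at most $q$. In particular, $q\in S(0)$.*

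**Proof.** A continuation for $H$ supplies a point of $S(s)$. Given two points of $S(s)$, take a convex combination of them and the same combination of their continuations. Cost is convex in the positions and opt does not depend on them, so the result is safe. This proves 1.

For 2, let $(s^n,q^n)\to(s,q')$ with $q^n\in S(s^n)$, witnessed by continuations $A^n$. Continuations form a product of copies of $[0,1]$, so by Tychonoff's theorem the $A^n$ have a cluster point $A$. Each inequality required for safety involves finitely many coordinates, and both of its sides are continuous in them. Hence $A$ witnesses $q'\in S(s)$.

For 3, suppose $s\ge0$, $q'\in S(s)$ and $q'<q$. Answer $q$ instead of $q'$, and keep the continuation. This saves move cost $q-q'$ and does not increase the hit cost. The next round costs at most $q-q'$ more, and later rounds are unchanged. So $q\in S(s)$. The case $s\le0$ is symmetric. ◀

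## 3 The Algorithm $\mathcal T$ and its Analysis

► **Theorem 3.1.** *Let $N$ and $\rho_t\ge1$ be as above. Suppose a two-state algorithm costs at most $\rho_T\operatorname{opt}$ on every sequence of finite length $T\le N$. Then on every tree there is a fractional algorithm that costs at most $\rho_T\mathrm{OPT}$ on every sequence of $T\le N$ unimodal functions.*

We first assume that each $f_t$ is a *staircase*: a unimodal function whose values are integer multiples of some positive number, which may depend on $t$. A staircase attains its minimum. Section 3.1 removes this assumption.

The algorithm $\mathcal T$ keeps a subtree $Y\ni x_0$, divided by finitely many *nodes* into *segments*, and a distribution on the nodes. Initially $Y=\{x_0\}$. For each segment, the side containing $x_0$ is state 0 and the other side is state 1. The invariant is:

> After round $t$, each segment has a safe history of length $t$, whose current position is the probability mass on its state-1 side.

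**Refining the Tree.** When $f=f_t$ arrives, choose a minimizer $r$ and add the path from $x_0$ to $r$ to $Y$. Add as nodes the point $r$, all vertices of $X$ in $Y$, and all points where $f|_Y$ is not locally constant. There are finitely many of these: $Y$ is a finite union of paths starting at $r$, and on each of them $f$ is monotone and takes finitely many values.

The pieces of an old segment inherit its history. A segment outside the old tree gets the history of length $t-1$ in which all requests and positions are zero. This history is safe by Lemma 2.2, so the invariant is preserved.

Root $Y$ at $r$. For a node $v\ne r$, let $v^-$ be its parent, let $\ell_v=d(v^-,v)$, and let $\mu_v$ be the current mass in the subtree of $v$. Put $\mu_r=1$. Writing $C(v)$ for the children of $v$, we have

$$\mu_v\ge\sum_{w\in C(v)}\mu_w. \tag{1}$$

The function $f$ is constant on the open segment $(v^-,v)$. This constant is at most $f(v)$ by monotonicity, and at least $f(v)$ by lower semicontinuity. Hence

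$$f(z)=f(v)\qquad\text{for all }z\in(v^-,v]. \tag{2}$$

**Prices and Responses.** To put *price* $a\ge0$ on the segment $(v^-,v)$ means to give it the request that charges $a$ to the side containing $v$. This request is $-a$ if that side is state 1, and $+a$ otherwise. A response that leaves mass $\nu$ on that side has hit cost $a\nu$.

Let $R_v(a)$ be the set of $\nu\in[0,\mu_v]$ for which this response is safe. Lemma 2.2 gives the following property.

> **(R)** For $a\ge0$, the set $R_v(a)$ is a nonempty subinterval of $[0,\mu_v]$. The graph of $R_v$ is closed, and $\mu_v\in R_v(0)$.

The next lemma makes the responses of all segments consistent.

► **Lemma 3.2.** *For any maps $R_v$ satisfying (R), there are prices $a_v\ge0$ and responses $\nu_v\in R_v(a_v)$, for $v\ne r$, with the following property. Set $\nu_r=1$ and $g(r)=f(r)$, and define*

$$g(v)=g(v^-)+\ell_va_v,\qquad p(v)=\nu_v-\sum_{w\in C(v)}\nu_w .$$

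*Then $p$ is a probability distribution on the nodes, $g(v)\le f(v)$ at every node, and $g(v)=f(v)$ whenever $p(v)>0$.*

**Proof.** Extend $R_v$ to negative prices by $R_v(a)=\{\mu_v-a\}$. Its graph remains closed because $\mu_v\in R_v(0)$.

Fix $g(r)=f(r)$, and let the other values of $g$ range over the box

$$B=\prod_{v\ne r}\,[f(r)-1,\ f(v)].$$

Put $a_v(g)=(g(v)-g(v^-))/\ell_v$. Choose $K$ so that $R_v(a_v(g))\subseteq[0,K]$ for all $v\ne r$ and $g\in B$. For $\nu\in\prod_{v\ne r}[0,K]$, let $p^\nu$ be given by the formula for $p$ in the statement. Consider the set-valued map

$$(g,\nu)\ \longmapsto\ \{\Pi_B(g+p^\nu)\}\times\prod_{v\ne r}R_v(a_v(g)),$$

where $\Pi_B$ clips each non-root coordinate to its interval. This map sends a compact convex set to its nonempty convex subsets and has a closed graph. By Kakutani's theorem it has a fixed point $(g,\nu)$. Writing $p=p^\nu$ and $a_v=a_v(g)$, we have $\nu_v\in R_v(a_v)$ and, for $v\ne r$,

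$$p(v)>0\ \Rightarrow\ g(v)=f(v),\qquad p(v)<0\ \Rightarrow\ g(v)=f(r)-1. \tag{3}$$

Suppose some price is negative, and take a deepest node $v$ with $a_v<0$. Then $\nu_v>\mu_v$, while $\nu_w\le\mu_w$ for every child $w$. By (1), $p(v)>0$. Now (3) and unimodality give

$$g(v)=f(v)\ge f(v^-)\ge g(v^-),$$

which contradicts $a_v<0$.

So all prices are nonnegative, and $g\ge f(r)$ at every node. By (3), $p(v)\ge0$ for $v\ne r$. At the root, $p(r)\ge1-\sum_{w\in C(r)}\mu_w\ge0$. The values of $p$ sum to 1 by telescoping. The claims about $g$ follow from $g\in B$, from (3), and from $g(r)=f(r)$. ◀

> When a staircase $f_t$ arrives:
>
> (i) Choose a minimizer $r_t$, refine $Y$, and root it at $r_t$.
>
> (ii) Choose prices and responses as in Lemma 3.2.
>
> (iii) Append the corresponding request and position to the history of each segment, and set $p_t=p$.

■ **Figure 1** The fractional algorithm $\mathcal T$.

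The new mass in the subtree of $v$ is $\nu_v$, so the invariant is maintained.

For the analysis, fix a finite $T\le N$. Integrals over $u$ are with respect to length on the tree $Y$ at time $T$. Let $s_t(u)$ and $q_t(u)$ be the request and position of round $t$ in the history of the segment containing $u$. For $z\in X$, let $\chi_u(z)$ be 1 if $u$ separates $z$ from $x_0$, and 0 otherwise.

► **Lemma 3.3.** *For every $t\le T$ and $z\in X$,*

$$W(p_{t-1},p_t)=\int|q_t(u)-q_{t-1}(u)|\,du, \tag{4}$$

$$\int f_t\,dp_t=f_t(r_t)+\int h(s_t(u),q_t(u))\,du, \tag{5}$$

$$f_t(z)\ge f_t(r_t)+\int h(s_t(u),\chi_u(z))\,du. \tag{6}$$

**Proof.** Equation (4) is the usual formula for earthmover distance on a tree.

For the other two, use the notation of round $t$. Parts of $Y$ added later have request zero in this round and contribute nothing. Since $f=g$ on the support of $p$,

$$\sum_vp(v)f(v)=\sum_vp(v)g(v)=f(r)+\sum_{v\ne r}\ell_va_v\nu_v.$$

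This is (5).

The integral in (6) is the integral of the prices along the path from $r$ to $z$. Let $z'$ be the last point of this path in the tree of round $t$. If $z'=r$, the integral is zero and (6) is clear. Otherwise $z'\in(v^-,v]$ for some node $v$. The right side of (6) is then at most $g(v)$, and by (2),

$$g(v)\le f(v)=f(z')\le f(z).\qquad ◀$$

Now let $z_0=x_0,z_1,\dots,z_T$ be any offline sequence. By (4), (5) and the safety of the histories,

$$\operatorname{cost}(\mathcal T)\le\sum_tf_t(r_t)+\rho_T\int\operatorname{opt}(s_1(u),\dots,s_T(u))\,du.$$

Bound each opt by the cost of the positions $\chi_u(z_t)$. By (6) and the inequality $\int|\chi_u(z)-\chi_u(z')|\,du\le d(z,z')$, the integral is at most

$$\sum_t\big(d(z_{t-1},z_t)+f_t(z_t)-f_t(r_t)\big).$$

Since $\rho_T\ge1$ and $f_t(r_t)\ge0$, we obtain $\operatorname{cost}(\mathcal T)\le\rho_T\mathrm{OPT}$. This proves Theorem 3.1 for staircases.

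### 3.1 Discharging the Assumption

Let the $f_t$ be arbitrary unimodal functions; they need not attain their infima. For an integer $n\ge1$, define

$$f_t^n=\frac{\lceil n2^tf_t\rceil}{n2^t}.$$

Every sublevel set of $f_t^n$ is a sublevel set of $f_t$, so $f_t^n$ is a staircase. Also $f_t\le f_t^n\le f_t+2^{-t}/n$. Let $p_t^n$ be the distributions that $\mathcal T$ produces on $f_1^n,f_2^n,\dots$. For every finite $T\le N$,

$$\sum_{t\le T}\Big(W(p_{t-1}^n,p_t^n)+\int f_t\,dp_t^n\Big)\le\rho_T\Big(\mathrm{OPT}(f_1,\dots,f_T)+\frac1n\Big). \tag{7}$$

It remains to remove the additive term. For fixed $t$, inequality (7) bounds the first moments of the $p_t^n$ uniformly in $n$. Closed balls of $X$ are compact, so by Prokhorov's theorem these distributions lie in a weakly compact set. Fix a nonprincipal ultrafilter on $\mathbb N$ in advance, and let $p_t$ be the weak limit of $p_t^n$ along it. This limit depends only on $f_1,\dots,f_t$, so it defines an online algorithm.

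Weak convergence is metrizable. Hence, for fixed $T$, the tuple $(p_1,\dots,p_T)$ is the limit of a subsequence of $(p_1^n,\dots,p_T^n)$. Both $W$ and integration of a nonnegative lower semicontinuous function are weakly lower semicontinuous [14, Chapters 4 and 6]. Passing to the limit in (7) completes the proof of Theorem 3.1. ◀

The theorem also covers the discrete model, in which only vertices may be used and every sublevel set induces a connected subgraph. Extend each function to an open edge by the larger of its two endpoint values, and choose the minimizers $r_t$ at vertices. Then all nodes are vertices, so all the distributions above are supported on vertices.

## 4 Two-State Algorithm

For a request sequence, set $m_0=0$ and

$$m_t=\min\{1,\max\{0,m_{t-1}+s_t/2\}\}.$$

Playing $q_t=m_t$ is the two-state case of the algorithm of [4]. We write

$$\Delta_t=|m_t-m_{t-1}|,\qquad V_t=\sum_{i\le t}\Delta_i,\qquad k_t=\min\{m_t,1-m_t\},\qquad G(m)=m(1-m).$$

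Let $\sigma_t=1$ if $s_t\ge0$, and $\sigma_t=-1$ otherwise. Then $m_t-m_{t-1}=\sigma_t\Delta_t$.

► **Fact 4.1.** $\operatorname{opt}(s_1,\dots,s_t)=V_t+k_t$.

**Proof.** Let $w_t(i)$ be the least cost of serving $t$ requests and then moving to state $i$. We claim that $w_t(0)=V_t+m_t$ and $w_t(1)=V_t+1-m_t$. This holds for $t=0$. If $s_t\ge0$, then $w_t(1)=w_{t-1}(1)$ and

$$w_t(0)=\min\{w_{t-1}(0)+s_t,\ w_{t-1}(1)+1\}=w_{t-1}(0)+2\Delta_t,$$

as required. The case $s_t<0$ is symmetric. The optimum is the smaller of the two values. ◀

► **Fact 4.2.** *For every $q\in[0,1]$,*

$$h(2\sigma_t\Delta_t,q)=\Delta_t-\Delta_t^2+G(m_t)-G(m_{t-1})-2\sigma_t\Delta_t(q-m_t).$$

**Proof.** If $\sigma_t=1$, then $G(m_t)-G(m_{t-1})=\Delta_t(1-2m_t+\Delta_t)$, and both sides equal $2\Delta_t(1-q)$. The other case follows by exchanging the states. ◀

> When a request $s_t$ arrives:
>
> (i) Compute $m_t$ and the interval $I_t=\big[m_t-\frac{k_t}{5t},\ m_t+\frac{k_t}{5t}\big]\subseteq[0,1]$.
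>
> (ii) Let $q_t$ be the point of $I_t$ nearest to $q_{t-1}$.

■ **Figure 2** The two-state algorithm $\mathcal B$.

Moving lazily into an interval is also the mechanism of [10], where the intervals are different.

► **Theorem 4.3.** *On every sequence of $T$ requests, $\mathcal B$ costs at most $(2-\frac1{5T})\operatorname{opt}$.*

**Proof.** Write $V=V_T$, $k=k_T$, $Q=\sum_{t\le T}\Delta_t^2$ and $\delta=\frac1{5T}$.

*Hit cost.* Either $s_t=2\sigma_t\Delta_t$, or $m_t$ is the endpoint that $s_t$ does not charge. In the latter case $k_t=0$, so $q_t=m_t$. In both cases $h(s_t,q_t)=h(2\sigma_t\Delta_t,q_t)$.

Since $k_t\le m_t\le V_t$, we have $|q_t-m_t|\le V_t/(5t)$. Also $G(m_T)\le k$. Fact 4.2 therefore bounds the total hit cost by

$$V-Q+k+\frac25\sum_{t\le T}\Delta_t\frac{V_t}{t}.$$

Hardy's inequality states that $\sum_{t\le T}(V_t/t)^2\le4Q$. By Cauchy–Schwarz, the last sum is thus at most $2Q$. Using $Q\ge V^2/T$, we get

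$$\text{hit cost}\le V+k-Q/5\le V+k-\delta V^2. \tag{8}$$

*Move cost.* Let $y_0=0$ and $y_t\in I_t$ be arbitrary. The point $q_t$ lies between $q_{t-1}$ and $y_t$, so

$$|q_t-q_{t-1}|+|q_t-y_t|=|q_{t-1}-y_t|\le|q_{t-1}-y_{t-1}|+|y_t-y_{t-1}|.$$

Summing over $t$ gives

$$\text{move cost}\le\sum_t|y_t-y_{t-1}|. \tag{9}$$

**Case 1:** $m_t\le\frac12$ for all $t\le T$. Then $y_t=(1-\delta)m_t$ lies in $I_t$. By (8) and (9), the total cost is at most $(2-\delta)V+k\le(2-\delta)(V+k)$.

**Case 2:** $m_t>\frac12$ for some $t\le T$. The optimum at that time is $V_t+1-m_t\ge1$. The optimum never decreases, so $V+k\ge1$. It follows that $V(1-V)\le\max\{0,1-V\}\le k$. Taking $y_t=m_t$ in (9), the total cost is at most

$$2V+k-\delta V^2=(2-\delta)V+k+\delta V(1-V)\le(2-\delta)V+(1+\delta)k\le(2-\delta)(V+k).$$

In both cases Fact 4.1 completes the proof. ◀

Theorem 1.1(a) now follows from Theorem 3.1, with $N=\infty$ and $\rho_t=2-\frac1{5t}$, and Lemma 2.1.

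### 4.1 An Explicit Algorithm on Trees

Ratio 2 needs neither stored histories nor a fixed-point computation. Given a staircase $f$, let the algorithm $\mathcal Q$ refine and root $Y$ as in Section 3. It then chooses the distribution $p$ on the nodes that minimizes

$$\Psi(p)=\sum_vf(v)p(v)+\sum_{v\ne r}\ell_v\big(\nu_v(p)-\mu_v\big)^2,$$

where $\nu_v(p)$ is the mass of $p$ in the subtree of $v$. This is a quadratic counterpart of the entropic regularization used for general task systems on trees [6].

► **Theorem 4.4.** *The fractional algorithm $\mathcal Q$ is 2-competitive for staircases on every tree. For general unimodal functions, running it on the $f_t^n$ costs at most $2\,\mathrm{OPT}+2/n$.*

**Proof.** The maps $R_v(a)=\{(\mu_v-a/2)^+\}$ satisfy (R). Run Figure 1 with these maps. Every segment then plays $q_t=m_t$. By Facts 4.1 and 4.2, its cost is $2V-Q+G(m_T)\le2\operatorname{opt}$. So the analysis of Section 3, including (7), applies with $\rho_T=2$.

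It remains to show that the distribution of Lemma 3.2 minimizes $\Psi$. If $a_v>2\mu_v$, lower $a_v$ to $2\mu_v$. This leaves $\nu_v=0$, and it lowers $g$ only on a subtree without mass. We may therefore assume that $a_v=2(\mu_v-\nu_v)$ for all $v\ne r$. Then, for every node $w$,

$$\frac{\partial\Psi}{\partial p(w)}=f(w)-g(w)+f(r)\ge f(r),$$

with equality on the support of $p$. These are the optimality conditions on the simplex. The function $\Psi$ is strictly convex there, because the subtree masses determine $p$. Hence $p$ is its unique minimizer. ◀

## 5 Lower Bounds

We first show that every tree is at least as hard as two states. We then bound $c_T$ from below.

### 5.1 Embedding Two States in a Tree

► **Lemma 5.1.** *If a randomized algorithm on some tree is $c$-competitive on all sequences of at most $T$ convex functions, then $c\ge c_T$.*

**Proof.** Choose a point $b\ne x_0$ and put $\ell=d(x_0,b)$. Translate a request $s$ into the convex function

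$$f(x)=s^+d(x,b)+s^-d(x,x_0).$$

Then $\mathrm{OPT}\le\ell\operatorname{opt}$. Let $\pi$ be the nearest-point projection onto the path from $x_0$ to $b$. It increases neither distances nor the values of these functions. So the two-state algorithm $q_t=\mathbb E[d(x_0,\pi(x_t))]/\ell$ costs at most $1/\ell$ times the expected cost of the given algorithm. ◀

### 5.2 Lower Bound for Two States

As in the lower bound of [1], the adversary compares the algorithm with $m_t$ and turns around when the algorithm gets ahead. To finish within $T$ rounds, our adversary tolerates a small lead and enlarges its steps after each turn.

► **Theorem 5.2.** $c_T\ge2-200/T$.

**Proof.** The single request $s_1=1$ shows that $c_T\ge1$, so assume $T>200$. Fix a two-state algorithm, and put

$$\varepsilon=25/T,\qquad \eta_j=\varepsilon(5/4)^j.$$

*The adversary.* Requests come in phases $j=0,1,\dots$. Phase $j$ has direction $\sigma=(-1)^j$. Its *target* is the endpoint 1 if $\sigma=1$, and the endpoint 0 otherwise. In a round $t$ of this phase, let $\Delta_t$ be the minimum of $\eta_j$, $\frac14$, and the distance from $m_{t-1}$ to the target.

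- If $m_{t-1}+\sigma\Delta_t$ is the target, request $\sigma(2\Delta_t+1)$ and end the sequence.
- Otherwise request $2\sigma\Delta_t$.

In both cases $m_t=m_{t-1}+\sigma\Delta_t$, in agreement with the notation of Section 4. Let $y_t$ be the distance that $m$ has traveled in the current phase, including round $t$. After the algorithm responds, define its *lead* and the *tolerance* by

$$\lambda_t=\sigma(q_t-m_t),\qquad \theta_t=\eta_j(1+4y_t).$$

If the sequence has not ended and $\lambda_t>\theta_t$, then round $t$ is a *turn*, and the next round begins phase $j+1$.

*Number of rounds.* Since $\lambda_t\le1$, a turn in phase $j$ requires $\eta_j<1$. So there is a last phase $J$, and $\eta_j<\frac54$ for all $j\le J$. Phase $j$ has at most $\lceil1/\min\{\eta_j,\frac14\}\rceil\le5/\eta_j$ rounds. The total number of rounds is therefore

$$n\le\sum_{j\ge0}\frac5{\eta_j}=\frac{25}{\varepsilon}=T.$$

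As $m_n\in\{0,1\}$, Fact 4.1 gives $\operatorname{opt}=V_n>0$.

*Cost of the algorithm.* The move cost of round $t$ is at least

$$\sigma_t(q_t-q_{t-1})=\Delta_t+\lambda_t-\sigma_t(q_{t-1}-m_{t-1}).$$

The quantity $\sigma_t(q_{t-1}-m_{t-1})$ is 0 for $t=1$. It is $-\lambda_{t-1}$ if round $t-1$ is a turn, and $\lambda_{t-1}$ otherwise. With $E$ the set of turns, the total move cost is thus at least

$$V_n+\lambda_n+2\sum_{t\in E}\lambda_t.$$

The extra unit in the last request costs $|q_n-m_n|=-\lambda_n$. By Fact 4.2 and $G(m_n)=G(m_0)=0$, the total hit cost is

$$V_n-\sum_t(\Delta_t^2+2\Delta_t\lambda_t)-\lambda_n.$$

So the algorithm pays at least $2V_n-D$, where

$$D=\sum_t(\Delta_t^2+2\Delta_t\lambda_t)-2\sum_{t\in E}\lambda_t.$$

*Bounding $D$.* For $t\notin E$, the coefficient of $\lambda_t$ in $D$ is positive and $\lambda_t\le\theta_t$. This includes $t=n$, since $\lambda_n\le0$. For $t\in E$, the coefficient $2\Delta_t-2$ is negative and $\lambda_t>\theta_t$. Hence replacing every $\lambda_t$ by $\theta_t$ can only increase $D$.

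Consider a phase $j$ in which $m$ travels total distance $y\le1$. Summing over its rounds,

$$\sum\Delta_t^2\le\eta_jy,\qquad 2\sum\Delta_ty_t=y^2+\sum\Delta_t^2\le y^2+\frac y4.$$

It follows that

$$\sum(\Delta_t^2+2\Delta_t\theta_t)\le\eta_jy+2\eta_jy+4\eta_j\Big(y^2+\frac y4\Big)=4\eta_jy(1+y).$$

If $j<J$, the phase ends in a turn, so it contributes at most

$$4\eta_jy(1+y)-2\eta_j(1+4y)\le-2\eta_j.$$

If the last phase has length $y^*$, it contributes at most $8\eta_Jy^*$. Since $\sum_{j<J}\eta_j=4(\eta_J-\varepsilon)$ and $y^*\le1$,

$$D\le8\eta_Jy^*-8(\eta_J-\varepsilon)\le8\varepsilon y^*\le8\varepsilon V_n.$$

The algorithm therefore pays at least $(2-8\varepsilon)\operatorname{opt}=(2-200/T)\operatorname{opt}$. ◀

To prove Theorem 1.1(b), take any $c>c_T$ and apply Theorem 3.1 with $N=T$ and $\rho_t=c$. By Lemma 2.1, ratio $c$ is achievable in all three settings. By Lemma 5.1, no ratio below $c_T$ is achievable in any of them. Theorems 4.3 and 5.2 give the bounds on $c_T$.

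We have not optimized the constants $\frac15$ and 200. We leave open whether $T(2-c_T)$ converges, and whether the ratio $c_T$ can be attained efficiently on trees.
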